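# On Global Exact Penalization for Bilevel Programs with a Mixed-Integer Linear Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minchenko and Berezhnov proved that the value function constraint of a bilevel program admits a global exact penalization if the leader's objective is Lipschitz continuous and the lower level is a linear program in which the leader affects only the right-hand side. We extend this theorem to solvable lower level problems with both integer and continuous variables, assuming that the constraint matrix is rational or that the integer variables are bounded. The right-hand side and the leader's feasible set are arbitrary. We show that the penalty is exact if and only if the leader's optimal value, assumed finite, is calm from below with respect to the costs of the integer variables. For each Lipschitz objective the penalty is exact for almost every choice of these costs. No costs need to be excluded in the continuous and pure integer cases, whereas in the mixed case any compact null subset of $(0,1)$ can be exceptional. We also bound the penalty parameter for bounded objectives and binary variables with independent costs of bounded density. For rational affine data we confine the exceptional costs to a locally finite family of hyperplanes.

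**Keywords:** bilevel programming, partial calmness, exact penalization, mixed-integer programming, optimal value function.

**AMS subject classifications:** 90C11, 90C31, 91A65

## 1 Introduction

In a bilevel program the leader moves first, and the follower answers with an optimal solution of a problem that depends on this move. We are interested in followers who make discrete as well as continuous decisions.

Let $x\in R^n$ and $y=(z,w)\in Y=Z^k\times R^{m-k}$, where $0\le k\le m$. We study the problem (BLPP)

$$G(x,y)\to\min, \tag{1.1}$$
$$x\in X, \tag{1.2}$$
$$y\in S(x)=\operatorname{Argmin}\{f(x,y)\mid y\in F(x)\}. \tag{1.3}$$

Here $X\subset R^n$ is an arbitrary set, $F(x)=\{y\in Y\mid h_i(x,y)\le0,\ i\in I\}$ and $I=\{1,\dots,p\}$. Put

$$D=\{(x,y)\mid x\in X,\ y\in F(x)\},\qquad \varphi(x)=\inf\{f(x,y)\mid y\in F(x)\}.$$

Following [Outrata, 1988], one can write (BLPP) as

$$G(x,y)\to\min,\quad (x,y)\in D,\quad f(x,y)-\varphi(x)\le0. \tag{1.4}$$

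Ye and Zhu [Ye, 1995] proposed to penalize the last constraint, which leads to

$$G(x,y)+\mu(f(x,y)-\varphi(x))\to\min,\quad (x,y)\in D. \tag{1.5}$$

We use their notion of partial calmness in its penalty form: (BLPP) is *partially calm* at a local solution if this point solves (1.5) locally for some $\mu>0$.

Our starting point is Theorem 2.1 of [Minchenko, 2017]. It treats the case $k=0$ under the assumptions

$$X\cap \operatorname{dom}S=X\cap\operatorname{dom}F, \tag{H1}$$
$$f(x,y)=\langle a_0,y\rangle,\qquad h_i(x,y)=\langle a_i,y\rangle+b_i(x),\quad i\in I. \tag{H2}$$

It states that, if $G$ is Lipschitz continuous on $D$, then a global solution of (BLPP) solves (1.5) globally for all large $\mu$. The proof rests on the estimate

$$d(y,S(x))\le M(f(x,y)-\varphi(x)),\qquad (x,y)\in D. \tag{1.6}$$

Examples in [Mehlitz, 2021] show that partial calmness can fail when the vectors $a_0,\dots,a_p$ depend on $x$. Sufficient conditions of constant rank type, which imply a local form of (1.6), are given there and in [Mehlitz, 2022]. Thresholds for the gap penalty under an error bound like (1.6) are found in [Kalmoun, 2026]. For smooth problems with a scalar leader's variable, partial calmness of a reformulation that includes lower level stationarity conditions is generic [Ke, 2022]. All these results concern continuous followers. Value function methods for purely discrete followers are developed in [Dempe, 2017].

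We know of no exactness theorem for mixed-integer followers whose right-hand side varies continuously. In this case $\varphi$ can be discontinuous and the feasible set of (BLPP) need not be closed [Moore, 1990], [Köppe, 2010]. The estimate (1.6) also fails, even locally, because the leader can bring two different integer decisions arbitrarily close to a tie. Our substitute for it is the following fact: a nearly optimal reaction becomes optimal after a proportionally small change of its continuous part and of the *costs of the integer variables*.

We allow arbitrary functions $b_i$ in (H2) and add two assumptions.

**(H3)** The vectors $a_1,\dots,a_p$ are rational, or the component $z$ is bounded on $D$.

**(H4)** $|G(x,y)-G(x,\tilde y)|\le l_0|y-\tilde y|$ for all $(x,y),(x,\tilde y)\in D$.

Assumption (H3) is void for $k=0$, and (H4) is weaker than Lipschitz continuity on $D$.

Section 2 gives a necessary and sufficient condition for global exactness under (H1)–(H4) when the optimal value is finite. Section 3 contains the main result, Theorem 3.1: under (H1)–(H4) the penalty is exact for almost all costs of the integer variables, and for all costs if $k=0$ or $k=m$. The case $k=0$ is the theorem of [Minchenko, 2017]. The same section has a local version and shows that "almost all" cannot be improved. Section 4 treats binary variables with random costs, and problems with rational affine data.

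We write $|\cdot|$ for the Euclidean norm and $d(\cdot,\cdot)$ for the Euclidean distance. Split $a_i=(a_i',a_i'')\in R^k\times R^{m-k}$. The vector $c=a_0'$ is regarded as a parameter, while all other data are fixed. Accordingly we write $f_c$, $S_c$, $\varphi_c$ and put

$$\Delta_c=f_c-\varphi_c,\qquad C_c=\{(x,y)\in D\mid y\in S_c(x)\},$$
$$v(c)=\inf_{C_c}G,\qquad v_\mu(c)=\inf_D\,(G+\mu\Delta_c),$$

with $\inf\emptyset=+\infty$. To exclude vacuous cases, we assume throughout that $D\neq\emptyset$ and that (H1) holds for at least one $c$.

The penalty is *exact at* $c$ if $v_{\mu_0}(c)=v(c)$ for some $\mu_0>0$. In this case $G+\mu\Delta_c\ge v(c)+(\mu-\mu_0)\Delta_c$ on $D$. Hence, for every $\mu>\mu_0$, problems (BLPP) and (1.5) have the same optimal value and the same, possibly empty, set of global solutions.

A function $u$ that is finite at $c$ is *calm from below at* $c$ if, for some $\kappa\ge0$, one has $u(\tilde c)\ge u(c)-\kappa|\tilde c-c|$ for all $\tilde c$ near $c$.

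We shall use Hoffman's lemma [Hoffman, 1952]: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the matrix of the system.

## 2 Global Penalization in Mixed-Integer Bilevel Programs

With a point $(x,z,w)\in D$ we associate the linear program

$$\langle a_0'',\tilde w\rangle\to\min_{\tilde w},\qquad (z,\tilde w)\in F(x). \tag{2.1}$$

Let $\bar D$ be the set of points $(x,z,w)\in D$ for which $w$ solves (2.1). This set does not depend on $c$, and it contains every $C_c$. For $(x,y)\in\bar D$ introduce the convex set

$$P(x,y)=\{c\in R^k\mid y\in S_c(x)\}.$$

Part (a) of the first lemma is the estimate (1.6) of [Minchenko, 2017], applied to (2.1).

**Lemma 2.1.** *Let (H2) hold.*

*(a) There is a number $M_0\ge0$, depending only on $a_0'',\dots,a_p''$, such that for every $(x,y)=(x,z,w)\in D$ there is $\bar y=(z,\bar w)$ with $(x,\bar y)\in\bar D$ and $|y-\bar y|\le M_0\langle a_0'',w-\bar w\rangle$.*

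*(b) There is a finite set $Q\subset R^k$ that meets $P(x,y)$ for every $(x,y)\in\bar D$.*

**Proof.** If $k=m$, take $M_0=0$ and $Q=\{0\}$. Let $k<m$. All problems (2.1) have the same dual feasible set

$$\Lambda=\Big\{\lambda\in R^p_+\ \Big|\ a_0''+\sum_{i\in I}\lambda_ia_i''=0\Big\}.$$

By our standing assumption some $C_c$ is nonempty. Thus one of the problems (2.1) is solvable and $\Lambda\neq\emptyset$. Consequently every feasible problem (2.1) is solvable and has a dual solution at a vertex of $\Lambda$.

The solution set of (2.1) is described by its constraints and one inequality on $\langle a_0'',\tilde w\rangle$. The point $w$ can violate only the latter. Hoffman's lemma gives (a).

Let $Q$ consist of the vectors $-\sum_i\lambda_ia_i'$, where $\lambda$ runs over the vertices of $\Lambda$. For $(x,y)\in\bar D$ take a vertex $\lambda$ solving the dual of (2.1), and let $q\in Q$ correspond to it. Then

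$$(q,a_0'')+\sum_{i\in I}\lambda_ia_i=0,\qquad \lambda_ih_i(x,y)=0,\quad i\in I.$$

So $y$ minimizes $f_q$ even on the continuous relaxation of $F(x)$. Hence $q\in P(x,y)$. ∎

The next lemma is a standard consequence of the sign-compatible decompositions of [Graver, 1975] and [Cook, 1986]. We prove it in the form we need.

**Lemma 2.2.** *Let (H2) and (H3) hold.*

*(a) There is a finite set $T\subset Z^k\setminus\{0\}$ with the following property. If $c\in R^k$ and $(x,y)\in\bar D\setminus C_c$, then $f_c(x,\tilde y)<f_c(x,y)$ for some $\tilde y=(\tilde z,\tilde w)\in F(x)$ with $\tilde z-z\in T$.*

*(b) If (H1) holds for $c$, then there is $M_1>0$ such that $d(y,S_c(x))\le M_1(1+\Delta_c(x,y))$ on $D$.*

**Proof.** In both cases of (H3) we take $T=\{g\in Z^k\mid 0<|g|\le K\}$ with a suitable $K$.

Suppose first that any two values of $z$ on $D$ are at distance at most $K$. Then (a) is clear. For (b) take $(z^*,w^*)\in S_c(x)$ and consider the consistent system

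$$h_i(x,z^*,\tilde w)\le0,\quad i\in I,\qquad f_c(x,z^*,\tilde w)\le\varphi_c(x)$$

in the unknown $\tilde w$. The point $w$ violates it by at most $\Delta_c(x,y)+K\max_{0\le i\le p}|a_i'|$. Hoffman's lemma and $|z-z^*|\le K$ give (b).

Now let $a_1,\dots,a_p$ be rational. Each of the cones

$$\{r\in R^m\mid\sigma_i\langle a_i,r\rangle\ge0,\ i\in I\},\qquad\sigma\in\{-1,1\}^p,$$

is generated by finitely many integer vectors. Let $\mathcal R$ be the set of all these generators, and let $K=\sum_{r\in\mathcal R}|r|$.

If $y^1,y^2\in F(x)$, then $y^2-y^1$ is a nonnegative combination of the generators of one cone. Separating the integer and fractional parts of the coefficients, we get

$$y^2-y^1=r^0+r^1+\dots+r^N. \tag{2.2}$$

Here $r^1,\dots,r^N\in\mathcal R$, with repetitions allowed, $r^0\in Y$, $|r^0|\le K$, and all summands lie in the same cone. If any subsum of (2.2) is added to $y^1$, the value of $h_i$ stays between $h_i(x,y^1)$ and $h_i(x,y^2)$. So the resulting point belongs to $F(x)$.

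For (a) take $y^1=y$ and a cheaper point $y^2\in F(x)$. Some summand satisfies $\langle a_0,r^j\rangle<0$, and we put $\tilde y=y+r^j$. We have $\tilde z\ne z$ because $(x,y)\in\bar D$.

For (b) take $y^1\in S_c(x)$ and $y^2=y$. By optimality of $y^1$, all numbers $\langle a_0,r^j\rangle$ are nonnegative. Their sum is $\Delta_c(x,y)$. Adding the summands of zero cost to $y^1$ gives a point of $S_c(x)$. Its distance from $y$ is at most $K+M\Delta_c(x,y)$, where $M$ bounds the ratios $|r|/\langle a_0,r\rangle$ over all $r\in\mathcal R$ with $\langle a_0,r\rangle>0$. ∎

For $(x,y)\in\bar D$ and $g\in T$ put

$$\ell_g(c)=\langle c,g\rangle+\inf\{\langle a_0'',\tilde w-w\rangle\mid (z+g,\tilde w)\in F(x)\}.$$

This function of $c$ is either affine or identically $+\infty$. By Lemma 2.2(a) and the definition of $\varphi_c$,

$$P(x,y)=\{c\mid \ell_g(c)\ge0,\ g\in T\},\qquad \ell_g(c)\ge-\Delta_c(x,y). \tag{2.3}$$

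Let $\gamma(c)>0$ be the smallest of $1$ and the nonzero numbers $|\langle c-q,g\rangle|$, $q\in Q$, $g\in T$. It does not depend on $(x,y)$.

**Lemma 2.3.** *Let (H2) and (H3) hold. Let $(x,y)\in\bar D$, $q\in Q\cap P(x,y)$, $c\in R^k$ and $\eta\ge0$, and suppose that $\ell_g(c)\ge-\eta$ for all $g\in T$. Then*

$$c+t(q-c)\in P(x,y)\qquad\text{for }\ \eta/\gamma(c)\le t\le1.$$

*If, in addition, $\eta/\gamma(c)<t<1$ and $\langle c-q,g\rangle\ne0$ for all $g\in T$, then this point is interior to $P(x,y)$.*

**Proof.** Put $c_t=c+t(q-c)$ and let $\ell_g$ be finite. If $\langle c-q,g\rangle\ge0$, then

$$\ell_g(c_t)=\ell_g(q)+(1-t)\langle c-q,g\rangle\ge0.$$

Otherwise

$$\ell_g(c_t)=\ell_g(c)+t|\langle c-q,g\rangle|\ge-\eta+t\gamma(c)\ge0.$$

Under the additional assumptions we get $\ell_g(c_t)>0$ in both cases. It remains to use (2.3). ∎

We can now state the substitute for (1.6).

**Lemma 2.4.** *Let (H2) and (H3) hold, and let (H1) hold for $c$. There is $M_2>0$ such that, for every $(x,y)=(x,z,w)\in D$ with $\Delta_c(x,y)\le\gamma(c)$, one can find $\tilde c\in R^k$ and $\bar y=(z,\bar w)\in S_{\tilde c}(x)$ with*

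$$|\tilde c-c|+|\bar y-y|\le M_2\Delta_c(x,y).$$

**Proof.** Write $\Delta=\Delta_c(x,y)$ and take $\bar y$ from Lemma 2.1(a). Since

$$0\le\langle a_0'',w-\bar w\rangle=\Delta-\Delta_c(x,\bar y),$$

we have $|y-\bar y|\le M_0\Delta$ and $\Delta_c(x,\bar y)\le\Delta$. Choose $q\in Q\cap P(x,\bar y)$. By (2.3), Lemma 2.3 applies to $(x,\bar y)$ with $\eta=\Delta$. Thus $\tilde c=c+(\Delta/\gamma(c))(q-c)$ lies in $P(x,\bar y)$. Any positive $M_2\ge M_0+\max_{q\in Q}|q-c|/\gamma(c)$ is suitable. ∎

**Theorem 2.1.** *Let (H2)–(H4) hold. Suppose that (H1) holds for $c$ and that $v(c)$ is finite. Then the penalty is exact at $c$ if and only if $v$ is calm from below at $c$.*

**Proof.** Suppose that $v(\tilde c)\ge v(c)-\kappa|\tilde c-c|$ whenever $|\tilde c-c|\le\rho$, where $\rho>0$. Put $\varepsilon=\min\{\gamma(c),\rho/M_2\}$. Take $(x,y)\in D$ and write $\Delta=\Delta_c(x,y)$.

If $\Delta\le\varepsilon$, then Lemma 2.4 and (H4) give

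$$G(x,y)\ge G(x,\bar y)-l_0M_2\Delta\ge v(\tilde c)-l_0M_2\Delta\ge v(c)-(\kappa+l_0)M_2\Delta. \tag{2.4}$$

If $\Delta>\varepsilon$, then Lemma 2.2(b) gives

$$G(x,y)\ge v(c)-l_0\,d(y,S_c(x))\ge v(c)-l_0M_1(1+1/\varepsilon)\Delta.$$

Hence $v_\mu(c)\ge v(c)$ for large $\mu$. The opposite inequality always holds.

Conversely, let $v_\mu(c)=v(c)$. Take $\tilde c$ with $|\tilde c-c|\le1/(2M_1)$ and a point $(x,y)\in C_{\tilde c}$. Let $y^*=(z^*,w^*)$ be a point of the nonempty closed set $S_c(x)$ nearest to $y$. Since $f_{\tilde c}(x,y)\le f_{\tilde c}(x,y^*)$,

$$\Delta_c(x,y)\le\langle c-\tilde c,z-z^*\rangle\le M_1|\tilde c-c|\,(1+\Delta_c(x,y)).$$

Therefore $\Delta_c(x,y)\le2M_1|\tilde c-c|$, and exactness yields $G(x,y)\ge v(c)-2\mu M_1|\tilde c-c|$. Taking the infimum over $C_{\tilde c}$ completes the proof. ∎

## 3 Calmness of the Leader's Optimal Value and Its Application to Penalization

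It is classical that an inequality constrained problem is calm for almost every right-hand side, because its value function is monotone [Clarke, 1983, Section 6.4]. This says nothing about (1.4), where the right-hand side must be zero, and the function $v$ need not be monotone. We adapt the idea by means of Lemma 2.1(b), which provides finitely many auxiliary functions that are monotone along rays.

**Lemma 3.1.** *Let (H2) and (H3) hold. For an arbitrary function $H:D\to R\cup\{+\infty\}$ put $v^H(c)=\inf_{C_c}H$. There is a set $E_H\subset R^k$ of Lebesgue measure zero such that $v^H$ is calm from below at every $c\notin E_H$ at which it is finite. If $k=0$ or $a_0''=0$, one can take $E_H=\emptyset$.*

**Proof.** For $k=0$ there is only one value of $c$, so there is nothing to prove. Let $k\ge1$ and choose $K\ge1$ with $|g|\le K$ on $T$. By (2.3), for every $(x,y)\in C_{\tilde c}$ we have

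$$\ell_g(c)\ge-K|\tilde c-c|,\qquad g\in T. \tag{3.1}$$

Suppose that $a_0''=0$. Then every $P(x,y)$ is a cone containing the origin, and we may take $Q=\{0\}$. Let $t=K|\tilde c-c|/\gamma(c)<1$ and $(x,y)\in C_{\tilde c}$. Lemma 2.3 gives $(1-t)c\in P(x,y)$, whence $c\in P(x,y)$. Thus $C_{\tilde c}\subset C_c$ and $v^H(\tilde c)\ge v^H(c)$ for all $\tilde c$ near $c$.

In the general case, for a positive integer $N$ and $q\in Q$, put $H_N=\max\{-N,\min\{H,N\}\}$ and

$$u_{q,N}(c)=\inf\Big(\{N\}\cup\{H_N(x,y)\mid (x,y)\in\bar D,\ q\in P(x,y),\ c\in\operatorname{int}P(x,y)\}\Big).$$

This function is bounded. Its strict sublevel sets are open, so it is a Borel function.

If a convex set contains $q$ and has $c$ in its interior, then $q+s(c-q)$ is also an interior point for $0<s\le1$. Consequently $r\mapsto u_{q,N}(q+re)$ is nondecreasing on $(0,\infty)$ for every unit vector $e$. Define

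$$\kappa_{q,N}(c)=\sup_{0<t<1}\frac{u_{q,N}(c)-u_{q,N}(c+t(q-c))}{t}.$$

By monotonicity the supremum may be restricted to rational $t$, so $\kappa_{q,N}$ is a Borel function. It is finite at $c=q+re$ whenever the bounded monotone function above has a finite derivative at $r$. By Lebesgue's theorem this is so for almost every $r$. Integration in polar coordinates shows that $\kappa_{q,N}$ is finite almost everywhere.

Let $E_H$ be the union of the countably many null sets $\{\kappa_{q,N}=+\infty\}$ and of the hyperplanes $\langle c-q,g\rangle=0$, $q\in Q$, $g\in T$. Fix $c\notin E_H$ with $v^H(c)$ finite. Choose $N>|v^H(c)|+1$ and put $\kappa=\max_{q\in Q}\kappa_{q,N}(c)$. Every point in the definition of $u_{q,N}(c)$ belongs to $C_c$. Hence $u_{q,N}(c)\ge v^H(c)$ for all $q\in Q$.

Let $\tilde c\ne c$ be so close to $c$ that $t=2K|\tilde c-c|/\gamma(c)$ satisfies $t<1$ and $\kappa t\le1$. Take $(x,y)\in C_{\tilde c}$ and, by Lemma 2.1(b), a point $q\in Q\cap P(x,y)$. By (3.1) and Lemma 2.3, the point $c+t(q-c)$ is interior to $P(x,y)$. Therefore

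$$H_N(x,y)\ge u_{q,N}(c+t(q-c))\ge u_{q,N}(c)-\kappa t\ge v^H(c)-\kappa t>-N.$$

Since $H_N(x,y)>-N$, we have $H(x,y)\ge H_N(x,y)$. Taking the infimum over $C_{\tilde c}$, we obtain

$$v^H(\tilde c)\ge v^H(c)-\frac{2K\kappa}{\gamma(c)}\,|\tilde c-c|.\qquad ∎$$

**Theorem 3.1.** *Let (H2)–(H4) hold. There is a set $E\subset R^k$ of Lebesgue measure zero, depending on $G$ and the other fixed data, with the following property. If $c\notin E$ and (H1) holds for $c$, then there is $\mu_0>0$ such that, for every $\mu>\mu_0$, problems (BLPP) and (1.5) have the same optimal value and the same global solutions. One can take $E=\emptyset$ if $k=0$ or $a_0''=0$, in particular if $k=m$.*

**Proof.** Take $E=E_G$ from Lemma 3.1. By (H1) we have $v(c)<+\infty$. If $v(c)=-\infty$, then both problems have the value $-\infty$ and neither has a solution. Otherwise $v$ is calm from below at $c$, and Theorem 2.1 applies. ∎

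**Theorem 3.2.** *Let (H2)–(H4) hold and let $G$ be continuous on $D$. Then, for almost every $c$ satisfying (H1), problem (BLPP) is partially calm at all its local solutions. If $k=0$ or $a_0''=0$, this holds for every $c$ satisfying (H1).*

**Proof.** Let $U$ run over a countable base of open sets of $R^{n+m}$. Put $H_U=G$ on $D\cap U$ and $H_U=+\infty$ on $D\setminus U$. Take $c$ satisfying (H1) outside all the sets $E_{H_U}$.

Let $(x^0,y^0)$ be a local solution. Choose $U\ni(x^0,y^0)$ with $v^{H_U}(c)=G(x^0,y^0)$, and let $\kappa$ be a calmness constant of $v^{H_U}$ at $c$. If partial calmness fails, there are points $(x^j,y^j)\in D$ converging to $(x^0,y^0)$ with

$$G(x^j,y^j)+j\Delta_j<G(x^0,y^0),\qquad \Delta_j=\Delta_c(x^j,y^j).$$

Continuity of $G$ implies $\Delta_j\to0$. So, for large $j$, the points $(x^j,\bar y^j)$ provided by Lemma 2.4 lie in $U$. The chain (2.4), with $v^{H_U}$ in place of $v$, then gives

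$$G(x^j,y^j)\ge G(x^0,y^0)-(\kappa+l_0)M_2\Delta_j.$$

This is a contradiction for large $j$. ∎

The next example shows that the null set in Theorem 3.1 cannot be required to be countable or of smaller Hausdorff dimension, even for continuously differentiable data.

**Example 3.1.** Let $E_0\subset(0,1)$ be any nonempty compact null set. Choose $r_j\downarrow0$ such that $\{t\mid d(t,E_0)<r_j\}$ has measure at most $2^{-j}$. Put

$$\theta(t)=1+\sum_{j\ge1}\max\{0,1-d(t,E_0)/r_j\},\qquad \Psi(t)=\int_0^t\theta(s)\,ds,\qquad L=\Psi(1).$$

The function $\theta:[0,1]\to[1,+\infty]$ is continuous and integrable, and it is infinite exactly on $E_0$. Hence $b=\Psi^{-1}:[0,L]\to[0,1]$ is continuously differentiable, with $b'=1/\theta(b)$. Let $X=[0,L]$ and $G=x-Lz$, and let the follower solve

$$cz+w\to\min,\qquad w\ge b(x)-z,\quad w\ge0,\quad z\in\{0,1\}.$$

The choices $z=0$ and $z=1$ have optimal costs $b(x)$ and $c$. For $c\in(0,1)$ the leader's solution is therefore $(x,z,w)=(\Psi(c),1,0)$, and $v(c)=\Psi(c)-L$. By Theorem 2.1, the penalty is exact at $c\in(0,1)$ if and only if $c\notin E_0$.

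For $y=(1,0)$ and $x\uparrow\Psi(c)$ we have $\Delta_c(x,y)\to0$, while $d(y,S_c(x))\ge1$. Thus (1.6) fails near the solution for every $c\in(0,1)$, including those for which the penalty is exact.

## 4 Size of the Penalty Parameter and Exceptional Costs in BLPP

For binary variables the parameter can be estimated explicitly. Linearity in $z$ is then not needed, and (H2) can be weakened to

$$f_c(x,y)=\langle c,z\rangle+\langle a_0'',w\rangle+b_0(x,z),\qquad h_i(x,y)=\langle a_i'',w\rangle+b_i(x,z), \tag{H2'}$$

with arbitrary functions $b_0,\dots,b_p$. The definition of $\bar D$ and Lemma 2.1(a), with its proof, remain unchanged.

It is well known that random costs make near ties unlikely in a single binary program, see [Beier, 2006] and [Friedlander, 2026]. Here the leader chooses among a family of programs and may be able to produce a tie for every $c$. We therefore estimate the variation of $v_\mu$ instead.

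**Theorem 4.1.** *Let (H2') and (H4) hold. Suppose that:*

*1) $k\ge1$ and $z\in\{0,1\}^k$ on $D$;*

*2) on $\bar D$ the function $G$ takes values in an interval $[G_-,G_+]$ of finite length $\omega$;*

*3) $c_1,\dots,c_k$ are independent random variables with densities bounded by $\beta$.*

*Then, for every positive $\mu\ge l_0M_0$, the equality $v_\mu(c)=v(c)$ holds outside an event of probability at most $2k\beta\omega/\mu$.*

**Proof.** There are finitely many values of $z$, and every feasible problem (2.1) is solvable. So (H1) holds for all $c$. Since $\mu\ge l_0M_0$, passing from $y$ to the point $\bar y$ of Lemma 2.1(a) does not increase $G+\mu\Delta_c$. Hence

$$v_\mu(c)=\inf_{\bar D}\,(G+\mu\Delta_c)\in[G_-,G_+].$$

Let $\psi_c(x,z)$ be the follower's optimal value with $z$ fixed, equal to $+\infty$ if $z$ is infeasible. Then $\psi_c(x,z)=\langle c,z\rangle+\psi_0(x,z)$. On $\bar D$ we have

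$$\Delta_c(x,y)=\max\{0,\delta_c(x,z)\},\qquad \delta_c(x,z)=\max_{\tilde z\in\{0,1\}^k\setminus\{z\}}\big(\psi_c(x,z)-\psi_c(x,\tilde z)\big).$$

Thus $\Delta_c(x,y)$ is Lipschitz in $c$ with constant $\sqrt k$. It is nondecreasing in $c_i$ if $z_i=1$ and nonincreasing in $c_i$ if $z_i=0$.

It follows that $v_\mu$ is Lipschitz, and hence differentiable almost everywhere. Split the infimum defining $v_\mu$ according to the value of $z_i$, and truncate both parts from above at $G_+$. This represents $v_\mu$, as a function of $c_i$, as the minimum of two monotone functions with values in $[G_-,G_+]$. Its total variation in $c_i$ is therefore at most $2\omega$. By independence, the expectation of $|\partial v_\mu/\partial c_i|$ is at most $2\beta\omega$. By Markov's inequality, the event

$$\sum_{i=1}^k\Big|\frac{\partial v_\mu}{\partial c_i}(c)\Big|\ge\mu \tag{4.1}$$

has probability at most $2k\beta\omega/\mu$. It remains to prove (4.1) for almost every $c$ with $v_\mu(c)<v(c)$.

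For $z\in\{0,1\}^k$ put $s_z=(1-2z_1,\dots,1-2z_k)$. Since $\langle s_z,z-\tilde z\rangle\le-1$ for binary $\tilde z\ne z$,

$$\delta_{c+ts_z}(x,z)\le\delta_c(x,z)-t,\qquad t\ge0. \tag{4.2}$$

Define

$$u_z(c)=\inf\big(\{G_+\}\cup\{G(x,z,w)\mid(x,z,w)\in\bar D,\ \delta_c(x,z)<0\}\big).$$

This function is upper semicontinuous and satisfies $u_z\ge v$. By (4.2) it is monotone on each line parallel to $s_z$, so it has only countably many discontinuities along such a line. By Fubini's theorem, for almost every $c$,

$$\lim_{t\downarrow0}u_z(c+ts_z)=u_z(c)\quad\text{for all } z. \tag{4.3}$$

Let $c$ satisfy (4.3), let $v_\mu$ be differentiable at $c$, and let $v_\mu(c)<v(c)$. Take a minimizing sequence $(x^j,z,w^j)\in\bar D$ for $v_\mu(c)$ with constant $z$, and denote its values of $\Delta_c$ by $\Delta_j$.

If $\liminf\Delta_j=0$, then (4.2) gives $v_\mu(c)\ge u_z(c+ts_z)$ for every $t>0$. By (4.3) this implies $v_\mu(c)\ge v(c)$, a contradiction. Hence there is $\varepsilon>0$ with $\Delta_j\ge\varepsilon$ for large $j$. Now (4.2) yields

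$$v_\mu(c+ts_z)\le v_\mu(c)-\mu t,\qquad 0<t\le\varepsilon.$$

Since the entries of $s_z$ are $\pm1$, inequality (4.1) follows. ∎

Thus, with probability at least $1-\alpha$, every $\mu>\max\{l_0M_0,\,2k\beta\omega/\alpha\}$ is an exact parameter. The first term is the threshold of [Minchenko, 2017] for the continuous variables.

**Example 4.1.** The probability bound is sharp up to a factor of $2$. Let the follower minimize $\langle c,z\rangle$ on $\{0,1\}^k$, with $c$ uniform on $[-1/2,1/2]^k$. Let $G=1$ if $\sum_iz_i$ is even and $G=0$ otherwise, so that $\beta=\omega=1$. Almost surely, $v_\mu(c)<v(c)$ if and only if the number of negative $c_i$ is even and $\mu\min_i|c_i|<1$. For $\mu\ge2$ this has probability $\frac12(1-(1-2/\mu)^k)$, which is asymptotic to $k/\mu$ as $\mu\to\infty$.

**Example 4.2.** The bound does not extend to a variable with three values. Let $X=\{-1,1\}^n$ and $G=|z-1|$, and let the follower solve

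$$cz+\sum_{j=1}^nw_j\to\min,\qquad w_j\ge|2^{-j}z+x_j|,\ \ j=1,\dots,n,\qquad z\in\{0,1,2\}.$$

Here one can take $k=l_0=M_0=\omega=1$. The choice $z$ costs $n+(c+\tau(x))z$, where $\tau(x)=\sum_j2^{-j}x_j$ runs over the odd multiples of $2^{-n}$ in $(-1,1)$. For all but finitely many $c\in[-1,1]$ the choice $z=1$ is never optimal, so $v(c)=1$. However, its gap $|c+\tau(x)|$ is at most $2^{-n}$ for some $x$. Exactness therefore requires $\mu\ge2^n$.

Finally, for rational affine data one exceptional set serves all objectives that are Lipschitz continuous in both variables.

**Theorem 4.2.** *Let (H2) hold with rational vectors $a_0'',a_1,\dots,a_p$ and affine functions $b_i$ with rational coefficients. Let $X$ be a rational polyhedron. Then there is a finite set $\mathcal A\subset Z^k\setminus\{0\}$ with the following property. If (H1) holds for $c$ and $\langle\alpha,c\rangle\notin Z$ for all $\alpha\in\mathcal A$, then for some $M>0$*

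$$d((x,y),C_c)\le M\Delta_c(x,y),\qquad (x,y)\in D. \tag{4.4}$$

*Consequently, the penalty is exact at such $c$ for every function $G$ that is Lipschitz continuous on $D$.*

**Proof.** Call a set a *cell* if it is described by finitely many strict or nonstrict linear inequalities with rational coefficients. By Fourier–Motzkin elimination, a coordinate projection of a cell is a cell. The complement of a cell is a finite union of cells.

Let $\Gamma$ be the set of real vectors $(x,z,w,c)$ such that $x\in X$, $h_i(x,z,w)\le0$ for $i\in I$, and for no $g\in T\cup\{0\}$ is there $\tilde w$ with

$$h_i(x,z+g,\tilde w)\le0,\quad i\in I,\qquad \langle c,g\rangle+\langle a_0'',\tilde w-w\rangle<0.$$

Then $\Gamma$ is a finite union of cells $\Gamma_j$. By Lemma 2.2(a), for integer $z$ we have $(x,z,w,c)\in\Gamma$ if and only if $(x,z,w)\in C_c$.

Describe the projections of the cells $\Gamma_j$ onto the variables $(z,c)$ by inequalities of the form

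$$\langle\alpha,c\rangle+\langle\alpha',z\rangle+\alpha''\le0\quad(\text{or }<0) \tag{4.5}$$

with integer coefficients. Let $\mathcal A$ consist of all nonzero vectors $\alpha$ that occur. Fix $c$ as in the statement. There is $\rho>0$ such that, for every $z\in Z^k$, none of the inequalities (4.5) changes its truth value when $c$ is replaced by $\tilde c$ with $|\tilde c-c|\le\rho$.

Put $\varepsilon=\min\{\gamma(c),\rho/M_2\}$. For points with $\Delta_c(x,y)>\varepsilon$, estimate (4.4) follows from Lemma 2.2(b). Let $\Delta_c(x,y)\le\varepsilon$, and take $\tilde c$ and $\bar y=(z,\bar w)$ from Lemma 2.4. Then $(x,z,\bar w,\tilde c)\in\Gamma_j$ for some $j$. By the choice of $\rho$, the slice

$$\Sigma=\{(x',w')\mid(x',z,w',c)\in\Gamma_j\}$$

is nonempty. Its closure is therefore obtained by making all its inequalities nonstrict.

The point $(x,\bar w)$ violates these nonstrict inequalities by at most a fixed multiple of $|\tilde c-c|$, and their matrix depends only on $j$. By Hoffman's lemma, $d((x,\bar w),\Sigma)\le M_3|\tilde c-c|$ with $M_3$ independent of $(x,y)$. Each point $(x',w')\in\Sigma$ gives a point $(x',z,w')\in C_c$. Hence

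$$d((x,y),C_c)\le|y-\bar y|+M_3|\tilde c-c|\le(1+M_3)M_2\Delta_c(x,y).$$

This proves (4.4). If $l$ is a Lipschitz constant of $G$ on $D$, then (4.4) gives $G\ge v(c)-lM\Delta_c$ on $D$, and the penalty is exact. ∎

The condition on $\mathcal A$ holds, for instance, whenever $1,c_1,\dots,c_k$ are linearly independent over the rationals. It cannot be omitted.

**Example 4.3.** Let $X=[0,1]$ and $G=z_1$, and let the follower solve

$$w-z_2\to\min,\qquad z_2\le z_1,\quad z_2\le1-x,\quad w\ge x-z_1,\quad w\ge0,\quad z\in\{0,1\}^2.$$

The optimal integer decision is $(1,1)$ for $x=0$ and $(1,0)$ for $x>0$. Thus (BLPP) has the optimal value $1$, and this value is attained. For $x>0$ the reaction $z=(0,0)$, $w=x$ has the penalized value $\mu x$. Hence the infimum in (1.5) is $0$ for every $\mu>0$.
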